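\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Rw}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cav}{\mathbb{C}_{DI}^{\mathrm{av}}}
\newcommand{\Cmax}{\mathbb{C}_{DI}^{\max}}
\newcommand{\Clis}{\mathbb{C}_{DI}^{\mathrm{lis}}}
\newcommand{\set}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Deterministic Identification Under Jamming\\ With Power Constraints}
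\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic identification (DI) is studied over arbitrarily varying channels (AVCs), whose state is chosen by a jammer. Consider an AVC with finite input and state alphabets whose distinct output distributions are linearly independent, as they are for every real additive noise. Let the error be averaged over the sent message and maximized over the receiver's query. We obtain a single-letter formula for the DI capacity under input and state constraints, outside the boundary case excluded in the Csisz\'ar--Narayan theorem. The DI capacity equals the transmission capacity of the same AVC with the noise removed. Under the same criterion, the Gaussian AVC with input power $A$ and jamming power $\Lambda>0$ has DI capacity $\frac12\log(1+A/\Lambda)$ if $A>\Lambda$, and zero otherwise, for every noise variance. Under maximal error and without a state constraint, linear independence makes the DI capacity a Shannon zero-error capacity. Finally, for finite outputs that may be linearly dependent, we prove a converse against an unconstrained jammer that knows the message and hears past outputs. It is tight for a family of binary-input channels, and it shows that against this jammer identification can be strictly harder than distinguishing every pair of codewords.
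\end{abstract}

\section{Introduction}

Shannon's theory of communication \cite{S48} requires the receiver to name the message that was sent. In identification, as formulated by Ahlswede and Dueck \cite{AD89}, the receiver holds a query and only has to say whether the sent message equals it. This is the natural task for alarms and other event-triggered signals. A randomized encoder supports a doubly exponential number of messages. Simple devices may lack a source of randomness, and this motivates deterministic identification (DI).

The striking feature of DI is its indifference to noise. J\'aJ\'a \cite{J85} found that a binary symmetric channel has DI capacity one unless its output is independent of its input. Salariseddigh, Pereg, Boche, and Deppe \cite{SPBD} proved that a discrete memoryless channel (DMC) with an input constraint has DI capacity $\max H(X)$, once letters with identical rows are merged. The unconstrained formula had been stated in \cite{AD89,AC99}. They also proved that the DI capacity of the Gaussian channel is infinite. Its value on the finer scale $2^{Rn\log n}$ is now known to be $1/2$ \cite{CDBW26,HB26}.

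An alarm is an obvious target for a jammer, so it matters how much of this indifference survives jamming. The standard model is the arbitrarily varying channel (AVC) \cite{BBT60}. Ahlswede and Cai \cite{AC99} gave a lower bound on its DI capacity and observed that noiseless AVCs lead to Shannon's zero-error capacity. Rosenberger et al.\ \cite{RIDF23} extended the lower bound to state constraints and named tight bounds for AVCs as a goal for further work. As far as we know, the DI capacity of noisy AVCs has been determined only where it is zero or where these lower bounds meet the entropy of the input.

In this paper, we determine the DI capacity for AVCs with finite input and state alphabets whose distinct rows, that is, output distributions, are linearly independent. Let $f(x,s)$ denote the row selected by input $x$ and state $s$. Suppose that the jammer does not know the message, and that for most messages every query must be answered reliably. Our main result is that the DI capacity under input constraint $A$ and state constraint $\Lambda$ is
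\begin{align}
\max_{P:\ \E\phi(X)\le A,\ \Lambda_0(P)\ge\Lambda}\ \ \min_{Q:\ \E l(S)\le\Lambda} I\big(X;f(X,S)\big),
\label{eq:intro}
\end{align}
provided that some admissible $P$ has $\Lambda_0(P)>\Lambda$. Here $\Lambda_0(P)$ is the least cost at which the jammer can impersonate the sender. The noise does not appear in \eqref{eq:intro}: identification over the noisy channel is exactly as efficient as transmission over the noiseless one. The same principle gives $\frac12\log(1+A/\Lambda)$ for the Gaussian AVC with $A>\Lambda$. As the jammer fades, these formulas approach the entropy and the infinite capacity found in \cite{SPBD}.

The difficulty is the following. A jammer can imitate a codeword, and the transmission decoder of Csisz\'ar and Narayan \cite{CN88} exposes the imitation by comparing it with the true codeword. Our rates generally exceed the Shannon capacity of the noisy channel, so the receiver cannot find the true codeword. We let part of the message select one of many interleavers, given by parallel classes of lines in a grid. The receiver then estimates how noiseless decoders, one for each interleaver, would compare with one another, without ever learning their outputs.

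We also treat jammers that know the message and have no state constraint. For linearly independent rows, the DI capacity is then a zero-error capacity, so it suffices to distinguish codewords in pairs. For dependent rows this can fail, at least when the jammer also hears the past outputs. We prove a converse for that jammer, in which a mixture of false codewords reproduces a legitimate output distribution exactly. It yields binary-input channels of DI capacity exactly $1-p$, for every $0<p<1$, on which codes of rate close to one are pairwise distinguishable. The general problem of \cite{AC99}, with dependent rows and a jammer that does not hear the output, is not solved here.

\section{Definitions and Related Works}

\subsection{Notation}
Logarithms are binary, $H_2$ is the binary entropy function, and $\set{M}=\{1,\dots,M\}$. For a real function $h$ of letters we put $h^n(x^n)=\frac1n\sum_t h(x_t)$, and likewise for several arguments. The mutual information of the joint type of two words is $\hat I(\cdot\,;\cdot)$. Standard facts on types are taken from \cite{CK11}.

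A Hamming ball of radius $\tau k$ in $\set{q}^k$ has at most $2^kq^{\tau k}$ points. Hence there is a code with all distances greater than $\tau k$ and at least $2^{-k}q^{(1-\tau)k}$ words. We call it a Gilbert code.

We use the inequalities of Hoeffding and Azuma, and that of McDiarmid \cite{M89}: if a function of $k$ independent variables changes by at most $c$ when one variable changes, then it exceeds its mean by $\theta$ or more with probability at most $\exp(-2\theta^2/(kc^2))$.

\subsection{Channel Description}
An AVC $\W$ has a finite input alphabet $\X$, a finite state alphabet $\St$, and probability measures $W(\cdot|x,s)$ on a measurable output space $\Y$. We call these measures the \emph{rows}. The block channel is $W^n(\cdot|x^n,s^n)=\bigotimes_t W(\cdot|x_t,s_t)$.

The cost functions $\phi:\X\to[0,\infty)$ and $l:\St\to[0,\infty)$ both have minimum zero. Given $A,\Lambda>0$, inputs must satisfy $\phi^n(x^n)\le A$, and states must satisfy $l^n(s^n)\le\Lambda$. We write $l_{\max}=\max_s l(s)$. There is no state constraint if $\Lambda\ge l_{\max}$.

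\subsection{Coding}
\begin{definition}
\label{def:code}
An $(M,n)$ DI code consists of codewords $u_i\in\X^n$ with $\phi^n(u_i)\le A$ and measurable sets $\D_i\subseteq\Y^n$, for $i\in\set{M}$. Query $j$ is accepted if the output lies in $\D_j$. The error of the worst query, when $i$ is sent and the state sequence is $s^n$, is
\begin{align}
P_e(i,s^n)=\max\Big\{W^n(\D_i^c|u_i,s^n),\ \max_{j\ne i}W^n(\D_j|u_i,s^n)\Big\}.
\end{align}
The code has \emph{average error} at most $\lambda$ if $\frac1M\sum_iP_e(i,s^n)\le\lambda$ for every admissible $s^n$. It has \emph{maximal error} at most $\lambda$ if $P_e(i,s^n)\le\lambda$ for every $i$ and every admissible $s^n$.

A rate $R$ is achievable if, for every $\lambda>0$ and all large $n$, there is a code with $M\ge2^{nR}$ and error at most $\lambda$. The suprema of achievable rates under the two criteria are denoted by $\Cav(\W)$ and $\Cmax(\W)$.
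\end{definition}

\begin{remark}
As in transmission, average error describes a jammer that knows the code but not the message. Maximal error, the criterion of \cite{AC99}, describes a jammer that knows both. Under either criterion the query may depend on the sent message and on the state sequence. Without a jammer, discarding the worse half of the messages shows that both capacities equal the DI capacity of \cite{SPBD}.

Our average criterion keeps the maximum over $j$ inside the average. If one instead averages over $i$ for each fixed query, then arbitrarily many messages can be identified \cite{HV92,RIDF23}.
\end{remark}

\subsection{Related Work}
We recall the transmission capacity of an AVC with finite output alphabet. A channel $U:\X\to\St$ \emph{symmetrizes} the AVC if
\begin{align}
\sum_sU(s|x')W(\cdot|x,s)=\sum_sU(s|x)W(\cdot|x',s)\qquad\text{for all }x,x'\in\X .
\end{align}
For an input distribution $P$, let $\Lambda_0(P)$ be the minimum of $\sum_{x,s}P(x)U(s|x)l(s)$ over all such $U$, or $+\infty$ if there is none. Put
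\begin{align}
\Lambda^*=\max_{P:\,\E\phi(X)\le A}\Lambda_0(P),\qquad I(P,\Lambda)=\min_{Q:\,\E l(S)\le\Lambda}I(X;Y),
\end{align}
where $X\sim P$ and $S\sim Q$ are independent.

\begin{theorem}[see {\cite[Th.~3]{CN88}}]
\label{th:CN}
The transmission capacity for deterministic codes and average error is zero if $\Lambda^*<\Lambda$. If $\Lambda^*>\Lambda$, it is the maximum of $I(P,\Lambda)$ over all $P$ with $\E\phi(X)\le A$ and $\Lambda_0(P)\ge\Lambda$.
\end{theorem}

Our direct proof draws on several earlier ideas. Comparing candidate codewords in pairs comes from \cite{CN88}. Hiding a permutation from the jammer inside the codeword was used by Guruswami and Smith \cite{GS16}, with a stochastic encoder. Inverting the noise to obtain unbiased estimates is the method of universal denoising \cite{WOSVW05}. Concatenated DI codes were constructed in \cite{VDB24}. Lemma~\ref{lem:pack} is a form of the random selection arguments in \cite{A80,CN88,SPBD}.

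\section{Main Results - Average Error}

\subsection{Channel Reduction}
\begin{definition}[Row channel]
Let $V_r$, $r\in\Rw$, be the distinct rows of $\W$, and define $f:\X\times\St\to\Rw$ by $W(\cdot|x,s)=V_{f(x,s)}$. The \emph{row channel} is the noiseless AVC with output $f(x,s)$ and the same constraints. We say that $\W$ has \emph{independent rows} if the measures $V_r$ are linearly independent.
\end{definition}

We apply $f$ to words letter by letter, and write $V_{r^n}=\bigotimes_tV_{r_t}$.

\begin{remark}
The rows are independent if a noiseless AVC is followed by a DMC of full row rank. They are also independent if $Y=f(x,s)+Z$ in $\mathbb R^d$, for any distribution of $Z$. Indeed, the characteristic function of $Z$ is nonzero near the origin. A relation $\sum_rc_rV_r=0$ therefore makes $\sum_rc_re^{\mathrm i\ip{\omega}{r}}$ vanish near $\omega=0$, which forces $c=0$.
\end{remark}

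A \emph{linear relation} of $\W$ is an array $c$ with $\sum_{x,s}c(x,s)W(\cdot|x,s)=0$.

\begin{lemma}
\label{lem:dual}
If $h:\X\times\St\to\mathbb R$ is orthogonal to all linear relations of $\W$, then there is a bounded measurable $g$ with $\int g\,dW(\cdot|x,s)=h(x,s)$ for all $x,s$. In particular, if the rows are independent, there are bounded functions $g_r$ with $\int g_r\,dV_{r'}=\mathbf 1\{r=r'\}$.
\end{lemma}
\begin{proof}
The arrays $\big(\int g\,dW(\cdot|x,s)\big)_{x,s}$ form a linear space. Its orthogonal complement is the space of linear relations. If the rows are independent, every relation sums to zero on $\{(x,s):f(x,s)=r\}$, so we may take $h$ to be the indicator of this set.
\end{proof}

Call $F:\Rw^n\to\mathbb R$ a \emph{$(D,B)$-local statistic} if $F(r^n)=\frac1n\sum_{t=1}^nh_t(r_{J_t})$, where $|h_t|\le B$, each $J_t\subseteq\set{n}$ has at most $D$ elements, and each position lies in at most $D$ of the sets $J_t$. Such statistics can be read through the noise.

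\begin{lemma}
\label{lem:est}
Let the rows be independent. Given $D,B,\tau>0$, there is $c>0$ with the following property. For every $n$ and every $(D,B)$-local statistic $F$, there is $\tilde F:\Y^n\to\mathbb R$ such that
\begin{align}
V_{r^n}\big\{y^n:\ |\tilde F(y^n)-F(r^n)|\ge\tau\big\}\le2e^{-cn}\qquad\text{for every }r^n\in\Rw^n.
\end{align}
\end{lemma}
\begin{proof}
Define
\begin{align}
\tilde F(y^n)=\frac1n\sum_{t=1}^n\ \sum_{r'\in\Rw^{J_t}}h_t(r')\prod_{t'\in J_t}g_{r'_{t'}}(y_{t'}).
\end{align}
By Lemma~\ref{lem:dual}, its mean under $V_{r^n}$ is $F(r^n)$. Let $G=\sum_r\sup|g_r|\ge1$. Changing one output changes $\tilde F$ by at most $2DBG^D/n$, so McDiarmid's inequality applies.
\end{proof}

\subsection{Capacity Theorem}
From now on, $\Lambda_0(P)$, $\Lambda^*$, and $I(P,\Lambda)$ refer to the row channel.

\begin{theorem}
\label{th:main}
Let $\W$ be an AVC with finite input and state alphabets and independent rows. If $\Lambda^*>\Lambda$, then
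\begin{align}
\Cav(\W)=\max_{P:\ \E\phi(X)\le A,\ \Lambda_0(P)\ge\Lambda}\ \ \min_{Q:\ \E l(S)\le\Lambda} I\big(X;f(X,S)\big),
\label{eq:main}
\end{align}
where $X\sim P$ and $S\sim Q$ are independent. If $\Lambda^*<\Lambda$, then $\Cav(\W)=0$.
\end{theorem}

The direct part is proved in Subsection~\ref{sub:direct} and the converse in Subsection~\ref{sub:converse}. Without a state constraint we may take $l\equiv0$, and then the case $\Lambda^*=\Lambda$ cannot occur.

\begin{example}
Let $Y=X\oplus S\oplus Z$ with $Z\sim\mathrm{Bernoulli}(\epsilon)$ and $\epsilon\ne\frac12$. Impose Hamming weight constraints with $0<\Lambda<A\le\frac12$. The symmetrizing channels are those with $U(1|0)+U(1|1)=1$, so $\Lambda_0(P)=\min\{P(0),P(1)\}$. Theorem~\ref{th:main} gives
\begin{align}
\Cav(\W)=H_2\big(A(1-\Lambda)+(1-A)\Lambda\big)-H_2(\Lambda).
\end{align}
This does not depend on $\epsilon$, whereas the transmission capacity vanishes as $\epsilon\to\frac12$. As $\Lambda\to0$ it tends to the value $H_2(A)$ of \cite{SPBD}.
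\end{example}

\begin{remark}
Independence cannot be dropped. Let two states of zero cost select binary symmetric channels with crossover probabilities $0.1$ and $0.8$. The four rows are distinct, so the unconstrained formula \eqref{eq:main} would give one bit. However, independent states with probabilities $\frac37$ and $\frac47$ make the output independent of the input, and the DI capacity is zero.
\end{remark}

\subsection{Achievability Proof}
\label{sub:direct}
Suppose that $\Lambda^*>\Lambda$. The function $\Lambda_0$ is either identically $+\infty$, or concave and continuous. Hence every $P$ in \eqref{eq:main} is a limit of rational distributions with full support, $\E\phi(X)<A$, and $\Lambda_0(P)>\Lambda$. Since $I(\cdot,\Lambda)$ is continuous, it suffices to fix such a $P$ and a rate $0<R<I(P,\Lambda)$, and to achieve rates arbitrarily close to $R$. By compactness there are $\eta,\gamma>0$ with
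\begin{align}
\Lambda+\eta<\Lambda_0(P),\qquad R+2\gamma<I(P,\Lambda+\eta).
\label{eq:slack}
\end{align}

We first construct a score that prefers the true codeword to an imitation.

\begin{lemma}
\label{lem:score}
There is $\psi:\X\times\X\times\Rw\to\mathbb R$ with $\psi(x,x',r)=-\psi(x',x,r)$ such that the function $\bar\psi(x',s)=\sum_xP(x)\psi(x,x',f(x,s))$ satisfies
\begin{align}
\bar\psi^n(v^n,s^n)\ge1
\label{eq:score}
\end{align}
for every $n$, every $v^n$ of type $P$, and every $s^n$ with $l^n(s^n)\le\Lambda+\eta$.
\end{lemma}
\begin{proof}
Consider the distributions of $(X,X',f(X,S))$, where $X\sim P$ is independent of $(X',S)$, $X'\sim P$, and $\E l(S)\le\Lambda+\eta$. They form a compact convex set. Suppose that one of them is symmetric in its first two coordinates. Since $P$ has full support, $P_{S|X'}$ then symmetrizes the row channel at cost at most $\Lambda+\eta$, contrary to \eqref{eq:slack}.

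The set is therefore disjoint from the linear space of symmetric arrays. Some linear functional vanishes on that space and is at least one on the set. Its coefficient array $\psi$ is antisymmetric. Giving $(X',S)$ the joint type of $(v^n,s^n)$ yields \eqref{eq:score}.
\end{proof}

Let $B=\max|\psi|$, so that $B\ge1$. Fix the target error $\lambda\in(0,1)$ and any $\tau$ with $0<\tau\le1/(40B)$, and put $\epsilon=\lambda\tau/16$.

\subsection*{The Inner Codebook}
The next lemma, proved in the Appendix, will also serve for the Gaussian channel.

\begin{lemma}
\label{lem:pack}
Let $\mu$ and $\nu$ be probability measures on a space $\Omega$ with $\mu\le K\nu$. Let $E_0$ and $E(u)$, $u\in\Omega$, be jointly measurable subsets of $\Omega$, and suppose that for some $\alpha\in(0,1]$,
\begin{align}
\nu(E_0)\le\alpha,\qquad \sup_u\nu(E(u))\le\alpha,\qquad M\int\nu(E(u))\,d\mu(u)\le\alpha .
\end{align}
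Let $U_1,\dots,U_M$ be independent with distribution $\mu$. With probability at least $1-e\,2^{-1/\sqrt\alpha}-2^{1-KM\sqrt\alpha}$, we have $\nu\big(\bigcup_jE(U_j)\big)\le\sqrt\alpha$, and at most $8KM\sqrt\alpha$ indices $i$ satisfy $U_i\in E_0\cup\bigcup_{j\ne i}E(U_j)$.
\end{lemma}

Let $m$ be a length for which $P$ is a type, and let $q=\lceil2^{mR}\rceil$. For $v\in\X^m$ and $s\in\St^m$, define
\begin{align}
E(v,s)=\Big\{x\in\X^m:\ \hat I\big(v;f(x,s)\big)\ge R+\gamma,\ \ \psi^m\big(x,v,f(x,s)\big)<\bar\psi^m(v,s)-\tfrac12\Big\}.
\end{align}
Let words $v_1,\dots,v_q$ be given. We say that $x$ is \emph{fooled} by $s$ if $x\in\bigcup_jE(v_j,s)$. An index $j$ is a \emph{candidate} for $r\in\Rw^m$ if $\hat I(v_j;r)\ge R+\gamma$.

Define a decoder $d:\Rw^m\to\set{q}\cup\{\bot\}$ as follows. Put $d(r)=i$ if $i$ is a candidate and $\psi^m(v_i,v_j,r)>0$ for every other candidate $j$. By antisymmetry there is at most one such $i$. If there is none, put $d(r)=\bot$.

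\begin{lemma}
\label{lem:inner}
For all large $m$ for which $P$ is a type, there are words $v_1,\dots,v_q$ of type $P$ such that the following hold.
\begin{enumerate}
\item If $l^m(s)\le\Lambda+\eta$, then $d(f(v_i,s))=i$ for all but $\epsilon q$ indices $i$.
\item Let $P_a$ be the distribution of the $a$th letter of a uniformly chosen $v_i$. For every $s\in\St^m$, whatever its cost, a word drawn from $P_1\times\dots\times P_m$ is fooled by $s$ with probability at most $2\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the words independently from the uniform distribution $\mu$ on the type class of $P$. With $\nu=P^m$, we have $\mu\le K\nu$ for $K=(m+1)^{|\X|}$. Fix $s$. If $l^m(s)\le\Lambda+\eta$, let $E_0=\{x:\hat I(x;f(x,s))<R+\gamma\}$. Otherwise let $E_0=\emptyset$.

Under $\nu$, the joint type of $(x,s)$ concentrates exponentially around the product of $P$ and the type of $s$. By \eqref{eq:slack} and uniform continuity of mutual information, $\nu(E_0)$ is exponentially small, uniformly in $s$. Hoeffding's inequality gives $\nu(E(v,s))\le e^{-m/(8B^2)}$ for every $v$. For every $r\in\Rw^m$, counting types gives
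\begin{align}
\mu\{v:\hat I(v;r)\ge R+\gamma\}\le(m+1)^{|\X|(|\Rw|+1)}\,2^{-m(R+\gamma)} ,
\end{align}
so $q\int\nu(E(v,s))\,d\mu(v)$ is exponentially small too.

Thus Lemma~\ref{lem:pack} applies with $M=q$ and $\alpha=2^{-\kappa m}$, for some $\kappa\in(0,R)$ independent of $s$. Its failure probability is doubly exponentially small. With probability tending to one, its conclusions hold for all $s\in\St^m$ simultaneously. For large $m$ we have $8K\sqrt\alpha\le\epsilon$.

Suppose that $l^m(s)\le\Lambda+\eta$ and $v_i\notin E_0\cup\bigcup_{j\ne i}E(v_j,s)$. Then $i$ is a candidate for $r=f(v_i,s)$. By \eqref{eq:score}, every other candidate $j$ has $\psi^m(v_i,v_j,r)\ge\frac12$. This proves the first property.

Each $P_a$ is the empirical distribution of $q$ independent samples from $P$. Since $q$ is exponential in $m$, with probability tending to one we have $\sum_a\|P_a-P\|_1\le\epsilon$. Then $P_1\times\dots\times P_m$ is within $\epsilon$ of $\nu$ in total variation, and the second property follows.
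\end{proof}

Fix such a codebook, with $m$ so large that $4l_{\max}^2/(m\eta^2)\le\epsilon$ and $2/m\le\tau R$. From here on, only $n$ grows.

\subsection*{The Outer Codebook}
Let $k$ be the largest integer with $mk\le n$ and $k\equiv1\pmod{m!}$. We fill the boundedly many positions beyond $mk$ with a letter of zero cost and ignore their outputs. We may therefore assume that $n=mk$, provided that we allow all $s^n$ with $l^n(s^n)\le\Lambda+\eta/2$.

Arrange the positions in the grid $\set{m}\times\mathbb Z_k$. For $w,b\in\mathbb Z_k$, define the line of slope $w$ and intercept $b$ by
\begin{align}
\Ln(w,b)=\{(a,\,b+aw):a\in\set{m}\},
\end{align}
and order its points by $a$. The $k$ lines of one slope partition the grid. The difference of two distinct elements of $\set{m}$ is invertible modulo $k$, which has two consequences.
\begin{itemize}
\item If $(w,b)$ is uniform, then the second coordinates of the points of $\Ln(w,b)$ are uniform and pairwise independent.
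\item Two lines of different slopes share at most one point.
\end{itemize}

For $(w,c)\in\mathbb Z_k\times\set{q}^{\mathbb Z_k}$, let $x(w,c)\in\X^n$ be the word that equals $v_{c_b}$ on $\Ln(w,b)$ for each $b$. It has type $P$, so it meets the input constraint. Given $s^n$, write $x=x(w,c)$ and $r=f(x,s^n)$. We call $(w,c)$ \emph{good for $s^n$} if
\begin{itemize}
\item[(G1)] $d(r_{\Ln(w,b)})=c_b$ for all but $\tau k$ values of $b$, and
\item[(G2)] for every $w'\ne w$, there are at most $\tau k$ lines $\Ln$ of slope $w'$ such that $x_{\Ln}$ is fooled by $s_{\Ln}$.
\end{itemize}

\begin{lemma}
\label{lem:outer}
For all large $k$ there are pairs $(w_i,c_i)$, $i\in\set{M}$, with $M\ge2^{n(1-6\tau)R}$ such that the following hold.
\begin{enumerate}
\item For $i\neq j$, the words $c_i$ and $c_j$ differ in more than $4\tau k$ places.
\item If $l^n(s^n)\le\Lambda+\eta/2$, then all but $\lambda M/2$ of the pairs are good for $s^n$.
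\end{enumerate}
\end{lemma}
\begin{proof}
Fix such an $s^n$, and let $(w,c)$ be uniform. By pairwise independence, the average state cost on a uniformly chosen line has mean $l^n(s^n)$ and variance at most $l_{\max}^2/m$. By Chebyshev's inequality, it exceeds $\Lambda+\eta$ with probability at most $\epsilon$. By the first part of Lemma~\ref{lem:inner}, the expected fraction of $b$ with $d(r_{\Ln(w,b)})\ne c_b$ is therefore at most $2\epsilon$. Hence (G1) fails with probability at most $2\epsilon/\tau=\lambda/8$.

Now fix $w$ and $w'\ne w$. The points of a line $\Ln$ of slope $w'$ lie on distinct lines of slope $w$, so $x_{\Ln}\sim P_1\times\dots\times P_m$. By the second part of Lemma~\ref{lem:inner}, the expected fraction of fooled lines of slope $w'$ is at most $2\epsilon\le\tau/2$. Changing one symbol $c_b$ changes this fraction by at most $m/k$. By McDiarmid's inequality and a union bound over $w'$, (G2) fails with probability at most $k\exp(-\tau^2k/(2m^2))$. For large $k$, a uniform pair thus fails to be good with probability at most $\lambda/6$.

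Draw $M'=\lfloor4^{-k}q^{(1-4\tau)k}\rfloor$ pairs independently and uniformly. Since $2/m\le\tau R$, we have $M'\ge\lfloor2^{n(1-5\tau)R}\rfloor$. By Hoeffding's inequality and a union bound over $s^n$, with probability tending to one, no allowed $s^n$ has more than $\lambda M'/4$ pairs that are not good for it.

A given $c_i$ has another $c_j$ within distance $4\tau k$ with probability at most $M'2^kq^{4\tau k-k}\le2^{-k}$. With probability tending to one, this happens for at most half of the indices. Deleting these indices proves the lemma.
\end{proof}

\subsubsection*{Encoding}
Message $i$ is sent as $u_i=x(w_i,c_i)$.

\subsubsection*{Decoding}
For $r\in\Rw^n$ and a slope $w$, let $\hat x^w$ be the word that equals $v_{d(r_{\Ln})}$ on each line $\Ln$ of slope $w$, with the convention $v_\bot=v_1$. It has type $P$. Define the following functions of $r$:
\begin{align}
\rho(w)&=\tfrac1k\,\big|\{b:\ d(r_{\Ln(w,b)})=\bot\}\big|,\\
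T(w,w')&=\psi^n(\hat x^w,\hat x^{w'},r),\\
\Delta(j)&=\tfrac1k\,\big|\{b:\ d(r_{\Ln(w_j,b)})\ne c_{j,b}\}\big|.
\end{align}
Each is an average over the positions $t$ of a term that depends only on the lines of one or two fixed slopes through $t$. Hence each is a $(2m,B)$-local statistic. Let $\tilde\rho$, $\tilde T$, and $\tilde\Delta$ be the estimates from Lemma~\ref{lem:est}.

Call a slope $w$ \emph{plausible} if $\tilde\rho(w)\le2\tau$. The receiver accepts query $j$ if and only if
\begin{itemize}
\item[(D1)] $w_j$ is plausible,
\item[(D2)] $\tilde T(w_j,w')>0$ for every other plausible slope $w'$, and
\item[(D3)] $\tilde\Delta(j)\le2\tau$.
\end{itemize}

\subsection*{Error Analysis}
Let $(w_i,c_i)$ be good for $s^n$, and let $r=f(u_i,s^n)$. By (G1),
\begin{align}
\rho(w_i)\le\Delta(i)\le\tau .
\label{eq:true}
\end{align}
We claim that
\begin{align}
T(w_i,w')=-T(w',w_i)\ge\tfrac14\qquad\text{whenever } w'\ne w_i\text{ and }\rho(w')\le3\tau .
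\label{eq:win}
\end{align}
Consider a line $\Ln$ of slope $w'$ on which $u_i$ is not fooled and $d(r_{\Ln})\ne\bot$. The index $d(r_{\Ln})$ is a candidate, so the definition of $E(v,s)$ gives
\begin{align}
\psi^m\big((u_i)_{\Ln},\hat x^{w'}_{\Ln},r_{\Ln}\big)\ge\bar\psi^m\big(\hat x^{w'}_{\Ln},s_{\Ln}\big)-\tfrac12 .
\end{align}
By (G2), there are at most $4\tau k$ other lines of slope $w'$. On them, the same inequality holds with $2B$ in place of $\frac12$. Averaging over all lines of slope $w'$ and using \eqref{eq:score},
\begin{align}
\psi^n(u_i,\hat x^{w'},r)\ge\bar\psi^n(\hat x^{w'},s^n)-\tfrac12-8B\tau\ge\tfrac12-8B\tau .
\end{align}
Only the total cost of $s^n$ enters here, so the jammer gains nothing by concentrating its power on some of the lines. By (G1), $\hat x^{w_i}$ and $u_i$ differ in at most $\tau n$ positions. Hence $T(w_i,w')\ge\frac12-10B\tau\ge\frac14$, which proves \eqref{eq:win}.

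Now fix any query $j$. Its test uses at most $2k$ estimates. By Lemma~\ref{lem:est}, all of them are accurate to within $\tau$, except with probability $4ke^{-cn}$. Suppose that they are. Then $w_i$ is plausible, and every plausible slope $w'$ has $\rho(w')\le3\tau$. There are three cases.
\begin{itemize}
\item If $j=i$, then (D1) and (D3) follow from \eqref{eq:true}, and (D2) follows from \eqref{eq:win}.
\item If $w_j\ne w_i$, then either (D1) fails, or \eqref{eq:win} gives $\tilde T(w_j,w_i)<0$ and (D2) fails.
\item If $j\ne i$ and $w_j=w_i$, then $\Delta(j)>4\tau-\tau$, so (D3) fails.
\end{itemize}
Thus $P_e(i,s^n)\le4ke^{-cn}$ for every good pair. By Lemma~\ref{lem:outer}, the average error is at most $\lambda$ for large $n$. The rate is at least $(1-6\tau)R-o(1)$, and $\tau$ is arbitrarily small. This completes the direct part.

\subsection{Converse Proof}
\label{sub:converse}
Take a DI code with average error at most $\lambda$, and use its codewords for transmission over the row channel. On receiving $r^n$, output $j$ if it is the unique index with $V_{r^n}(\D_j)>\frac12$, and declare an error if there is no such unique index. If $P_e(i,s^n)<\frac12$, this decoder recovers $i$ from $f(u_i,s^n)$.

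By Markov's inequality, its average error is at most $2\lambda$ for every admissible $s^n$. Hence $\Cav(\W)$ is at most the transmission capacity of the row channel. Theorem~\ref{th:CN} now completes the proof of Theorem~\ref{th:main}. \qed

\section{The Gaussian Channel}

\subsection{Coding for the Gaussian Channel}
The Gaussian AVC $\mathscr G$ is given by
\begin{align}
\mathbf Y=\mathbf x+\mathbf s+\mathbf Z,\qquad\|\mathbf x\|^2\le nA,\qquad\|\mathbf s\|^2\le n\Lambda,
\end{align}
where $\mathbf Z$ has independent $\mathcal N(0,\sigma^2)$ entries. Codes and errors are as in Definition~\ref{def:code}, with $\X=\St=\Y=\mathbb R$. For $A>\Lambda$, the transmission capacity is $\frac12\log\big(1+A/(\Lambda+\sigma^2)\big)$ \cite{CN91}.

\subsection{Main Result - Gaussian Channel}
\begin{theorem}
\label{th:gauss}
For all $A,\Lambda>0$ and every finite noise variance,
\begin{align}
\Cav(\mathscr G)=\begin{cases}\frac12\log\big(1+\frac A\Lambda\big)&\text{if }A>\Lambda,\\0&\text{if }A\le\Lambda.\end{cases}
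\end{align}
\end{theorem}
\begin{proof}
Let $A>\Lambda$ and $0<R<\frac12\log(1+A/\Lambda)$. Choose $\theta>0$ so small that, with $\epsilon=\theta/(4+4\sqrt A)$,
\begin{align}
A-\theta>\sqrt{A\Lambda},\qquad R<-\tfrac12\log(1-\zeta^2),\qquad\text{where }\ \zeta=\frac{A-\theta}{\sqrt{A(A+\Lambda+2\epsilon)}} .
\label{eq:gpar}
\end{align}

\subsubsection*{Codebook Construction}
As in \cite{CN91}, we draw the codewords from the uniform distribution $\mu$ on the sphere of radius $\sqrt{nA}$. Recall that a cap on which the normalized correlation with a fixed vector is at least $z\in[0,1]$ has measure at most $(1-z^2)^{(n-1)/2}$. Let $M=\lceil2^{nR}\rceil$. For an admissible $\mathbf s$, put
\begin{align}
E_0=\{\mathbf x:|\ip{\mathbf x}{\mathbf s}|>\epsilon n\},\qquad
E(\mathbf u)=\{\mathbf x\notin E_0:\ip{\mathbf x+\mathbf s}{\mathbf u}\ge n(A-\theta)\}.
\end{align}
The measure of $E_0$ is exponentially small. So is that of $E(\mathbf u)$, since its points satisfy $\ip{\mathbf x}{\mathbf u}\ge n(A-\theta-\sqrt{A\Lambda})$. For $\mathbf x\notin E_0$ we have $\|\mathbf x+\mathbf s\|^2\le n(A+\Lambda+2\epsilon)$. Hence
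\begin{align}
M\int\mu(E(\mathbf u))\,d\mu(\mathbf u)\le M(1-\zeta^2)^{(n-1)/2},
\end{align}
which is exponentially small by \eqref{eq:gpar}.

Apply Lemma~\ref{lem:pack} with $\nu=\mu$, $K=1$, and $\alpha=2^{-\kappa n}$ for a small $\kappa\in(0,R)$. The ball of admissible states has an $\epsilon\sqrt n$-net with at most $(1+2\sqrt\Lambda/\epsilon)^n$ points. By a union bound, there are codewords $\mathbf u_1,\dots,\mathbf u_M$ for which the conclusion of the lemma holds at every point of the net.

Replacing $\mathbf s$ by its nearest net point changes each $\ip{\mathbf s}{\mathbf u_j}$ by at most $\epsilon\sqrt A\,n$. Therefore, for every admissible $\mathbf s$, all but a fraction $8\sqrt\alpha$ of the messages $i$ satisfy
\begin{align}
\ip{\mathbf u_i+\mathbf s}{\mathbf u_i}\ge n\big(A-\tfrac\theta4\big),\qquad
\ip{\mathbf u_i+\mathbf s}{\mathbf u_j}\le n\big(A-\tfrac{3\theta}4\big)\quad\text{for all }j\ne i.
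\label{eq:gsep}
\end{align}

\subsubsection*{Encoding and Decoding}
Message $i$ is sent as $\mathbf u_i$. Query $j$ is accepted if $\ip{\mathbf Y}{\mathbf u_j}\ge n(A-\theta/2)$.

\subsubsection*{Error Analysis}
If \eqref{eq:gsep} holds, an error on query $j$ requires $|\ip{\mathbf Z}{\mathbf u_j}|\ge n\theta/4$. By Chebyshev's inequality, the average error is at most $8\sqrt\alpha+16A\sigma^2/(n\theta^2)$, which tends to zero.

\subsubsection*{Converse}
As in Subsection~\ref{sub:converse}, a DI code with average error at most $\lambda$ gives a decoder that recovers $i$ from $\mathbf u_i+\mathbf s$ with average error at most $2\lambda$, for every admissible $\mathbf s$.

Let $\mathbf s$ have independent $\mathcal N(0,\Lambda')$ entries, with $\Lambda'<\Lambda$. It is admissible with probability tending to one. Shannon's converse for the Gaussian channel then bounds every achievable rate by $\frac12\log(1+A/\Lambda')$, and we let $\Lambda'\to\Lambda$.

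If $A\le\Lambda$, let $\mathbf s$ be a uniformly chosen codeword. Since $\mathbf u_i+\mathbf u_j$ is symmetric in $i$ and $j$, the decoder errs with probability at least $(M-1)/(2M)$. Hence $\lambda\ge\frac18$ whenever $M\ge2$.
\end{proof}

\section{The Informed Jammer}

Throughout this section there is no state constraint, and the jammer knows the message.

\subsection{Coding Against a Listening Jammer}
A \emph{listening} jammer may choose $s_t$ as a function of the past outputs $y^{t-1}$. Let $\Clis(\W)$ be the DI capacity when both error probabilities must be at most $\lambda$ for every message, every query, and every such strategy. Clearly $\Clis\le\Cmax$.

Randomized strategies are mixtures of deterministic ones and obey the same error bounds. Thus, when $x$ is sent, the jammer can give the next output any conditional distribution in
\begin{align}
\K(x)=\operatorname{conv}\{W(\cdot|x,s):s\in\St\}.
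\end{align}

\subsection{Reduction to Zero-Error Capacity}
Call two words \emph{separated} if, in some position, their letters $x,x'$ satisfy $f(x,\St)\cap f(x',\St)=\emptyset$. Let $N_m$ be the largest number of pairwise separated words of length $m$ that meet the input constraint. Then $C_0=\sup_m\frac1m\log N_m$ is Shannon's zero-error capacity \cite{S56} for the row channel.

\begin{theorem}
\label{th:max}
Assume that there is no state constraint.
\begin{enumerate}
\item If $\W$ has independent rows, then $\Cmax(\W)=\Clis(\W)=C_0$.
\item Let $\W$ be any AVC. Let $\W'$ have the same inputs, states, and input constraint, and a finite output alphabet. If every linear relation of $\W$ is a linear relation of $\W'$, then $\Cmax(\W)\ge\Cmax(\W')$.
\end{enumerate}
\end{theorem}

For noiseless AVCs, the value of $\Cmax$ in the first part is the observation of \cite{AC99}. The second part shows that, for finite outputs, $\Cmax$ depends on the rows only through their linear relations.

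\begin{proof}
Two codewords that are not separated have the same output distribution under suitable state sequences. A code with maximal error below $\frac12$ therefore has at most $N_n$ words.

For the direct part, concatenate $N_m$ pairwise separated words with a Gilbert code of length $k$ and distance greater than $\tau k$. Any two codewords are then separated in more than $\tau k$ positions. Put $g^{x}=\sum_{r\notin f(x,\St)}g_r$, and accept query $j$ if $\sum_tg^{u_{j,t}}(y_t)\le\tau k/2$. If $j$ was sent, each term has conditional mean zero given the past. Otherwise each term has nonnegative conditional mean, and more than $\tau k$ terms have conditional mean one. By Azuma's inequality both errors vanish as $k\to\infty$. The rate is at least $\frac1m((1-\tau)\log N_m-1)$. Since $N_m$ is supermultiplicative, this approaches $C_0$.

For the second part, take an $(M,m)$ code $(v_a,\D'_a)_{a\in\set{M}}$ for $\W'$ with maximal error at most $\lambda\in(0,\frac14)$. By Lemma~\ref{lem:dual} there are bounded $g_{y'}$ with $\int g_{y'}\,dW(\cdot|x,s)=W'(y'|x,s)$. Put
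\begin{align}
h_a(y^m)=\sum_{y'^m\notin\D'_a}\ \prod_{t=1}^mg_{y'_t}(y_t).
\end{align}
When $v_b$ is sent over $\W$ with states $s^m$, the mean of $h_a$ is $1-W'^m(\D'_a|v_b,s^m)$. It lies in $[0,\lambda]$ if $a=b$, and in $[1-\lambda,1]$ otherwise.

Concatenate with a Gilbert code of length $k$ and distance greater than $4\lambda k$. Accept the outer word $(a_1,\dots,a_k)$ if the values of $h_{a_1},\dots,h_{a_k}$ on the respective output blocks sum to at most $2\lambda k$. The mean of this sum is at most $\lambda k$ for the true word, and at least $3\lambda k$ for any other. Its terms are independent and bounded, so both errors vanish as $k\to\infty$. The rate is at least $\frac1m((1-4\lambda)\log M-1)$, which can be made arbitrarily close to $\Cmax(\W')$. In both parts, other block lengths are reached by padding with a letter of zero cost.
\end{proof}

\subsection{A Converse for Dependent Rows}
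Now let $\Y$ be finite. Suppose that the sets $\K(x)$ are pairwise disjoint. Separating hyperplanes and Azuma's inequality then give a reliable test between any two words at Hamming distance $\tau n$ or more. Codes with a separate test for each pair, called separation codes in \cite{AC99}, therefore reach rate $\log|\X|$ when the input is unconstrained. A DI test must reject all false codewords at once, and the next theorem shows that this can have a price.

\begin{theorem}
\label{th:lis}
Let $\Y$ be finite, and assume that there is no state constraint. Let $\Pi\subseteq\X$ be a pair of letters, and for $x\in\Pi$ let $\bar x$ be the other one. Let $0<\delta<1$. Suppose that for each $x\in\Pi$ there are $P_x\in\K(x)$ and $P'_x\in\K(\bar x)$ with
\begin{align}
Q_x:=(1-\delta)P_x+\delta P'_x\in\K(x).
\label{eq:mix}
\end{align}
Then
\begin{align}
\Clis(\W)\le\max_{P:\,\E\phi(X)\le A}\Big[H(X)-\delta\Pr(X\in\Pi)\,H(X\,|\,X\in\Pi)\Big].
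\label{eq:lis}
\end{align}
Without an input constraint, the right side equals $\log\big(|\X|-2+2^{1-\delta}\big)$.
\end{theorem}

For $x\notin\Pi$, put $\bar x=x$ and let $P_x=P'_x=Q_x$ be any element of $\K(x)$. The proof rests on the following lemma, in which the substituted word may depend on the whole random pattern, including its future.

\begin{lemma}
\label{lem:sim}
Fix $u\in\X^n$, and let $N_1,\dots,N_n$ be independent $\mathrm{Bernoulli}(\delta)$ variables. Let $X^n$ be any function of $N^n$ such that $X_t=u_t$ if $N_t=0$, and $X_t\in\{u_t,\bar u_t\}$ if $N_t=1$. Then there is a listening strategy, depending on $N^n$, under which the input $X^n$ produces the output distribution $\bigotimes_tQ_{u_t}$, on average over $N^n$.
\end{lemma}
\begin{proof}
We construct the strategy so that, for each $t$, the word $Y^t$ has distribution $Q_{u_1}\times\dots\times Q_{u_t}$ and is independent of $N_{t+1}^n$. This is trivial for $t=0$. Assume it for $t-1$, and define
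\begin{align}
\beta=\Pr\big(X_t\ne u_t\,\big|\,Y^{t-1},N_{t+1}^n\big)\le\Pr\big(N_t=1\,\big|\,Y^{t-1},N_{t+1}^n\big)=\delta .
\end{align}
The jammer can compute $\beta$. If $X_t\ne u_t$, it gives $Y_t$ the distribution $P'_{u_t}\in\K(X_t)$. If $X_t=u_t$, it uses
\begin{align}
\frac{(1-\delta)P_{u_t}+(\delta-\beta)P'_{u_t}}{1-\beta}.
\end{align}
The weight of $P'_{u_t}$ here lies in $[0,\delta]$. This distribution is therefore on the segment from $P_{u_t}$ to $Q_{u_t}$, and so belongs to $\K(u_t)$. Averaging the two cases shows that the conditional distribution of $Y_t$ given $(Y^{t-1},N_{t+1}^n)$ is $Q_{u_t}$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lis}]
Consider the DMC that replaces a letter of $\Pi$ by a symbol $*$ when $N_t=1$, and otherwise outputs its input. Its capacity under the input constraint is the right side of \eqref{eq:lis}. Without the constraint, it is the sum of a binary erasure channel and $|\X|-2$ noiseless letters, which gives the stated value.

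Take a DI code with errors at most $\lambda<\frac12$ against listening jammers, and fix a message $j$. If the output of this DMC on input $u_j$ is also consistent with the codeword of another message, let $i(N^n)$ be such a message. Otherwise let $i(N^n)=j$. Put $\pi_j=\Pr(i(N^n)\ne j)$.

Apply Lemma~\ref{lem:sim} with $u=u_j$ and $X^n=u_{i(N^n)}$. The resulting output distribution $Q^*=\bigotimes_tQ_{u_{j,t}}$ can also be produced when $u_j$ is sent, by \eqref{eq:mix}. Hence
\begin{align}
1-\lambda\le Q^*(\D_j)\le(1-\pi_j)+\pi_j\lambda ,
\end{align}
where the second inequality follows by conditioning on $N^n$. Thus $\pi_j\le\lambda/(1-\lambda)$ for every $j$. The codewords therefore form a transmission code for the DMC with error at most $\lambda/(1-\lambda)$, and Shannon's converse gives \eqref{eq:lis}.
\end{proof}

\begin{corollary}
\label{co:cont}
Let $W_0$ be a DMC with $|\X|\ge2$ and distinct rows. Let $\St=\Y$ and $W(y|x,s)=(1-\delta)W_0(y|x)+\delta\,\mathbf 1\{y=s\}$, with no constraints. Then $\Clis(\W)<\log|\X|$ for every $\delta\in(0,1)$, although the sets $\K(x)$ are pairwise disjoint for small $\delta$.
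\end{corollary}
\begin{proof}
Take any pair $\Pi$, with $P_x=W_0(\cdot|x)$ and $P'_x=W_0(\cdot|\bar x)$.
\end{proof}

The converse is exact for the following family. Let $\W_p$ have inputs $\{0,1\}$, outputs $\{0,1,\hat0,\hat1\}$, and three states. In state~1 the output is $x$. In state~2 it is $\hat x$. In state~3 it is $\hat x$ with probability $1-p$, and $1-x$ with probability $p$. A hat thus certifies that a symbol is correct. The sets $\K(0)$ and $\K(1)$ are disjoint: a common element would put no mass on hatted symbols, and the only such element of $\K(x)$ is the point mass at $x$.

\begin{theorem}
\label{th:exact}
Assume that there are no constraints.
\begin{enumerate}
\item For $0<p<1$, we have $\Clis(\W_p)=1-p$.
\item Let $\mathcal B_p$ be the binary symmetric channel whose crossover probability the jammer chooses from $\{0,p\}$, where $0<p\le\frac13$. Then
\begin{align}
(1-p)\Big[1-H_2\Big(\frac{p^2}{(1-p)^2}\Big)\Big]\le\Clis(\mathcal B_p)\le1-\frac p{1-p}.
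\end{align}
In particular, $\Clis(\mathcal B_p)=1-p-O(p^2\log\frac1p)$ as $p\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:lis}. For $\W_p$, let $P_x$ and $P'_x$ be the point masses at $\hat x$ and $1-x$, and take $\delta=p$. For $\mathcal B_p$, let $P_x$ be the point mass at $x$, let $P'_x$ be the row of input $1-x$ with crossover probability $p$, and take $\delta=p/(1-p)$.

For the lower bounds, let $0<\kappa<(1-p)/2$ and $R<(1-p)\big[1-H_2(\kappa/(1-p))\big]$. Given a binary linear encoder, call a set $F$ of positions \emph{covering} if the codeword of some nonzero message has at most $\kappa n$ ones outside $F$. Take a uniformly random generator matrix with $\lceil nR\rceil$ rows. A set whose complement has size $n'\ge2\kappa n$ is covering with probability at most $2^{\lceil nR\rceil-n'[1-H_2(\kappa n/n')]}$.

Hence there are encoders for which a set that contains each position independently with probability $p$ is covering with probability $o(1)$. Supersets of covering sets are covering. By a sequential coupling, the same bound holds if each position enters the set with conditional probability at most $p$ given the past.

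For query $j$, let $F_j$ be the set of positions where the output, with hats ignored, differs from $u_j$. If $j$ was sent, then $F_j$ is covering with probability $o(1)$, for both channels. If $i\ne j$ was sent, let $J$ be the support of $u_i\oplus u_j$. Then $F_j$ is covering whenever $|J\setminus F_j|\le\kappa n$.

For $\W_p$, accept $j$ if $F_j$ is not covering and no hatted symbol contradicts $u_j$. The true message is accepted with probability $1-o(1)$. Suppose that $i\ne j$ was sent. A position of $J\setminus F_j$ can only arise in state~3, and each use of state~3 within $J$ produces a contradicting hat with probability $1-p$. So $j$ is accepted with probability at most $p^{\kappa n}$. Letting $\kappa\to0$ proves the first part.

For $\mathcal B_p$, take $\kappa=p^2/(1-p)+3\epsilon$ with $\epsilon>0$ small. Accept $j$ if $F_j$ is not covering and $|F_j|\le(p+\epsilon)n$. Again the true message is accepted with probability $1-o(1)$. If $i\ne j$ was sent, Azuma's inequality gives $|J\setminus F_j|\le p|J|+\epsilon n$ with probability $1-o(1)$. If also $|F_j|\le(p+\epsilon)n$, then $(1-p)|J|\le(p+2\epsilon)n$. Hence $|J\setminus F_j|\le\kappa n$, and $j$ is rejected. Letting $\epsilon\to0$ proves the second part.
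\end{proof}

\section{Summary and Discussion}

For AVCs with finite input and state alphabets and independent rows, the DI capacity is the transmission capacity of the noiseless row channel. We proved this under average error with input and state constraints, when $\Lambda^*\ne\Lambda$, and under maximal error without a state constraint. The average-error statement also holds for the Gaussian AVC.

This gives a common reading of the two formulas in \cite{SPBD}. The entropy $\max H(X)$ is the capacity of a noiseless discrete channel, and infinity is the capacity of a noiseless real channel. In our setting the receiver can average out noise, because the query is fixed before the noise is drawn. It cannot average out the state, because the query may be matched to it.

Linear relations among the rows change the picture. They allow a mixture of false codewords to imitate the true one even when no single false codeword can. Against a listening jammer, arbitrarily weak contamination of a DMC already pushes the DI capacity below the logarithm of the number of distinct rows (Corollary~\ref{co:cont}). For binary inputs, the gap between separation and identification can be arbitrarily close to one bit (Theorem~\ref{th:exact}).

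Three questions remain open. Theorem~\ref{th:main} does not cover the boundary $\Lambda^*=\Lambda$, which Theorem~\ref{th:CN} also excludes. For dependent rows, its formula is only an upper bound. Finally, Lemma~\ref{lem:sim} uses the past outputs, and we do not know whether a jammer that does not listen can also force the DI capacity below the rate of separation codes. In particular, we do not know whether $\Cmax(\mathcal B_p)<1$.

\appendices
\section{Proof of Lemma~\ref{lem:pack}}
The variables $Z_j=\nu(E(U_j))/\alpha$ are independent, lie in $[0,1]$, and satisfy $\sum_j\E Z_j\le1$. Since $2^z\le1+z$ on $[0,1]$, we have $\E\,2^{\sum_jZ_j}\le e$. By Markov's inequality,
\begin{align}
\sum_{j=1}^M\nu(E(U_j))\le\sqrt\alpha
\label{eq:sum}
\end{align}
except with probability at most $e\,2^{-1/\sqrt\alpha}$. This gives the first conclusion.

Let $\xi_i$ be the indicator of the event that $U_i\in E_0\cup\bigcup_{j<i}E(U_j)$ and $\sum_{j<i}\nu(E(U_j))\le\sqrt\alpha$. Given $U_1,\dots,U_{i-1}$, this event has probability at most $p:=2K\sqrt\alpha$. Hence
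\begin{align}
\E\,2^{\sum_i\xi_i}\le(1+p)^M\le2^{3pM/2},
\end{align}
and $\Pr\big(\sum_i\xi_i\ge2pM\big)\le2^{-KM\sqrt\alpha}$. The same bound holds for the indicators $\xi'_i$ defined with $j>i$ in place of $j<i$.

When \eqref{eq:sum} holds, every index with $U_i\in E_0\cup\bigcup_{j\ne i}E(U_j)$ has $\xi_i+\xi'_i\ge1$. Outside the three exceptional events, there are thus at most $4pM=8KM\sqrt\alpha$ such indices. \qed

\end{document}
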